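# The Complexity of Gaussian Regression with Huber Contamination: Every Link and Every Contamination Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study supervised learning with Gaussian covariates under Huber contamination, when the label depends on a constant number of hidden directions through an arbitrary unknown link. Diakonikolas, Kane, Pensia and Pittas obtained the optimal error for the linear link at small contamination rates. We give an explicit quantity that governs the problem for every link and every rate $\epsilon\in(0,1)$. For each $k$, it specifies an error that one algorithm attains in time $d^{O(k)}$, and that no statistical query algorithm with complexity $d^{o(k)}$ improves. The two contamination rates can be arbitrarily close, and the two prediction errors differ by about $\epsilon/(1-\epsilon)$. As a special case, list-decodable linear regression with inlier fraction $\alpha$ has complexity $d^{\Theta(1/\alpha)}$.

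We also learn any function of a constant number of halfspaces to the optimal error $O(\epsilon)$ in time $\mathrm{poly}(d/\epsilon)$, even under total variation contamination. Both algorithms use a search whose state stays of constant dimension and which needs logarithmically many steps.

## 1 Introduction

A basic goal of robust statistics is to find out how much accuracy an efficient algorithm must lose to outliers. We work in Huber's model [Hub64].

**Definition 1.1 (Huber Contamination).** For $\epsilon\in(0,1)$, an $\epsilon$-contamination of a distribution $D$ is a mixture $P=(1-\epsilon)D+\epsilon B$, where $B$ is arbitrary.

Diakonikolas, Kane, Pensia and Pittas [DKPP23] solved Gaussian linear regression in this model, with the optimal error $O(\sigma\epsilon)$ and in almost-linear time. They condition on the label. The covariates are then nearly spherical with mean along the regressor, so robust mean estimation applies.

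Their analysis uses the linear link, Gaussian noise and small $\epsilon$. Conditioning on the label makes sense without any of these.

**Definition 1.2 (Gaussian Multi-Index Model).** Let $\mathcal Y$ be a set of $L$ labels. A *link* $K$ assigns to each $t\in\mathbb R^m$ a distribution $(K_y(t))_{y\in\mathcal Y}$. For $U\in\mathbb R^{m\times d}$ with orthonormal rows, $D$ is the law of $(x,y)$, where $x\sim\mathcal N(0,I_d)$ and $y\sim K(Ux)$. Given a loss $\ell:\mathcal Y^2\to[0,1]$, the *risk* of a predictor $h$ is $\mathbf E_D\,\ell(h(x),y)$.

We say that $K$ has *variation* at most $A\ge1$ if it is an $L^1$ limit of smooth links satisfying $\sum_y\mathbf E_{t\sim\mathcal N(0,I)}\|\nabla K_y(t)\|\le A$. This permits discontinuities. After real labels are rounded, the definition covers generalized linear models, phase retrieval and small neural networks. It leads to our first question:

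> *For a given link and contamination rate, what error can be reached in time $d^{O(k)}$?*

For classification, the best possible error is $\Theta(\epsilon)$. It is attained in polynomial time for one halfspace [ABL17, DKS18]. Already for the intersection of two, the algorithms that we know of either lose a power of $\epsilon$ or take time exponential in $1/\epsilon$.

> *Can error $O(\epsilon)$ be reached in time $\mathrm{poly}(d/\epsilon)$ for functions of several halfspaces?*

### 1.1 Our Results

**Every Link.** The answer to the first question depends on what a learner can see when it knows $U$ only in part. We describe partial knowledge by the covariance $R$ of the unknown part of $Ux$.

**Definition 1.3 (Traps).** For $0\preceq R\preceq I_m$, let $s,z\sim\mathcal N(0,I_m)$ be independent, and let $y\sim K\big((I-R)^{1/2}s+R^{1/2}z\big)$. For even $k\ge2$, let $\mathcal P_k$ be the set of nonnegative polynomials of degree at most $k$ with Gaussian mean $1$. Put
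$$\Gamma_k(R)=\mathbf E\Big[\sup_{p\in\mathcal P_k}\mathbf E[p(z)\mid y,s]\Big],\qquad \mathrm{Risk}(R)=\mathbf E\Big[\min_{a\in\mathcal Y}\mathbf E[\ell(a,y)\mid s]\Big].$$
We call $R$ a *$(k,\epsilon)$-trap* if $(1-\epsilon)\Gamma_k(R)<1$. We write $\mathrm{Risk}^*_k(\epsilon)$ for the supremum of $\mathrm{Risk}(R)$ over these traps.

The matrix $R=0$ is always a trap, and $\mathrm{Risk}(0)$ is the Bayes risk. A subspace $V\subseteq\mathbb R^d$ leaves the residual covariance $R(V)=U\,\mathrm{Proj}_{V^\perp}U^\top$. For $m=1$, this is the squared sine of the angle between $V$ and the hidden direction.

**Theorem 1.4 (Algorithm for Every Link).** *Fix $m$ and an even $k\ge2$. Let $0<\epsilon<\epsilon'<1$, and set $\mu=\epsilon'-\epsilon$ and $Q=1+(\epsilon/\mu)\log^k(e/\mu)$. There is an algorithm that is given $\epsilon,\epsilon',A,\ell$ and samples from an $\epsilon$-contamination of $D$, but not $K$. With probability $0.9$, it outputs*

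1. *a list of subspaces of dimension at most $m$, containing some $V$ for which $R(V)$ is a $(k,\epsilon')$-trap; and*
2. *a predictor with risk at most $\mathrm{Risk}^*_k(\epsilon')+\epsilon'/(1-\epsilon)$.*

*The list has size at most $M=(2LA/\mu)^{O_{m,k}(Q^2\log 2Q)}$. The time and sample size are at most $d^{O(k)}M$, with an absolute constant in the exponent of $d$.*

If $\epsilon'$ is any fixed multiple of $\epsilon$, then $M$ is quasi-polynomial in $1/\epsilon$. If $\mu=\epsilon\log^k(e/\epsilon)$, the algorithm is fully polynomial.

**Theorem 1.5 (Lower Bound for Every Link).** *Fix $K$, a $(k,\epsilon)$-trap $R$ and $\xi>0$, and let $d$ be large. Consider a statistical query (SQ) algorithm that knows $K$ and makes at most $2^{d^{1/3}}$ queries of tolerance $d^{-k/8}$. Suppose it outputs a predictor and at most $2^{d^{1/3}}$ subspaces of dimension at most $m$. Then for some $U$, some $\epsilon$-contamination and some valid oracle, with probability $0.99$,*

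1. *every listed $V$ satisfies $R(V)\succeq R-\xi I$; and*
2. *the predictor has risk at least $\mathrm{Risk}(R)-\xi$.*

Up to the stated slack in rate and risk, these theorems determine the exponent of $d$ within an absolute constant factor. Two examples show how to read them.

*Linear regression.* Let $y=t+\mathcal N(0,\sigma^2)$ and $R=\theta^2$. The polynomials $(1\pm z)^2/2$ give
$$\Gamma_2(R)\ge1+\mathbf E\big|\mathbf E[z\mid y,s]\big|=1+\sqrt{2/\pi}\;\theta/\sqrt{\theta^2+\sigma^2}.$$
So for small $\epsilon$ every trap has $\theta=O(\sigma\epsilon)$, which is the rate of [DKPP23].

*A link that outliers make hard.* Let $y=(y_1,y_2)$, where $y_1=\pm1$ has mean $\eta\,\mathrm{sign}(t)$ and $y_2$ is the parity of $\lfloor t/\eta\rfloor$. Without outliers, averaging $y_1x$ over $O_\eta(d)$ samples locates $U$ well enough to predict $y_2$. As $\eta\to0$, however, the moments of $t$ given $y$ become Gaussian, so $\Gamma_k(1)\to1$. For any $k$ and $\epsilon$, and small enough $\eta$, the algorithms of Theorem 1.5 therefore predict $y_2$ essentially no better than chance.

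When most points are outliers, the threshold for the linear link has a closed form.

**Corollary 1.6 (List-Decodable Regression).** *Let $y=\langle u,x\rangle+\mathcal N(0,\sigma^2)$ with $\|u\|=1$ and known $\sigma\in(0,1)$, and let $\alpha=1-\epsilon$. In time $d^{O(1/\alpha)}(2/\sigma)^{O_\alpha(1)}$, one can list $(2/\sigma)^{O_\alpha(1)}$ vectors, one of which is within $O_\alpha(\sigma)$ of $u$. Conversely, fix $\sigma$ and an integer $1\le j<1/\alpha-1$. No SQ algorithm with tolerance $d^{-j/4}$ and at most $2^{d^{1/3}}$ queries and outputs lists a unit vector having constant correlation with $u$.*

The previous SQ lower bound was $d^{\Omega(1/\sqrt\alpha)}$ [DKPPS21]. The algorithms of [KKK19, RY20] have a higher power of $1/\alpha$ in the exponent, although their lists are shorter.

**Optimal Error for Classifiers.** The second question has a positive answer, even under a stronger type of contamination.

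**Theorem 1.7 (Functions of Halfspaces).** *Fix $m$. Let $F:\mathbb R^d\to\mathcal Y$, with $L\le2^m$, be any function of the signs of $m$ affine forms. Let $D$ be the law of $(x,F(x))$ for Gaussian $x$. Given $\epsilon$ and samples from any $P$ with $d_{\rm TV}(P,D)\le\epsilon$, an algorithm running in time $(d/\epsilon)^{O_m(1)}$ outputs, with probability $0.9$, a classifier $h$ with $\Pr[h(x)\ne F(x)]=O_m(\epsilon)$.*

The class includes intersections of halfspaces, multiclass linear classifiers and ReLU network classifiers, all of constant size. The noise model includes Huber contamination and adversarial label noise. Error $\Omega(\epsilon)$ is unavoidable, because two classifiers that disagree with probability $\epsilon$ have a common $\epsilon$-contamination.

### 1.2 Our Techniques

Suppose we hold a subspace $V$. We condition on the label and on the projection of $x$ to $V$, and compute low-degree moments of the remaining coordinates. For the inliers, these differ from Gaussian moments only along the unknown part of $U$.

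Huber outliers can only add to the integral of a nonnegative polynomial. If $(1-\epsilon)\Gamma_k(R(V))>1$, they therefore cannot cancel the signal. If $(1-\epsilon)\Gamma_k(R(V))<1$, convex duality produces outliers that cancel it exactly. This is why one threshold appears in both theorems. Outliers could still bury the signal under large moments in other directions, and a filter prevents that.

The moments yield a vector that is correlated with what remains unknown. Appending every such vector to $V$ would make the conditioning exponentially expensive. We instead keep $\dim V\le m$ and *guess* how the vector should change $V$. We also guess the shape of the current error, so that each guess needs only constant precision. A log-determinant potential shows that logarithmically many correct guesses suffice. A random sequence of guesses is then correct with inverse polynomial probability, and no intermediate step has to be verified.

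For Theorem 1.7, we condition on the cell of a misclassified point. There the covariates are a constant distance from Gaussian, so a crude robust mean estimator finds a useful direction. This continues to work until the error is $O(\epsilon)$.

### 1.3 Related Work

Efficient high-dimensional robust estimation began with [DKKLMS16, LRV16]. Error $O(\epsilon)$ under Huber contamination was obtained for Gaussians in [DKKLMS18] and for linear regression in [DKPP23]. Our filter is a variant of the polynomial filter of [DKS18].

**Multi-Index Models.** Conditioning on labels goes back to sliced inverse regression [Li91]. Without outliers, the first nonvanishing conditional moments determine the complexity [DPLB24, DLB25]. Gaussian side information also appears in the analysis of message passing [BKMMZ19], whose fixed points resemble our traps.

The closest work is that of Diakonikolas, Iakovidis, Kane and Zarifis [DIKZ25]; see also [DIKR25]. They treat adversarial labels with clean covariates. The idea of repeatedly conditioning on the current subspace and taking moments is theirs, and they prove a qualitatively matching SQ bound. Their subspace grows, and their running time is exponential in $1/\epsilon$. New here are the explicit threshold, the treatment of corrupted covariates at every rate, and the search of Section 3.

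**Functions of Halfspaces.** For intersections of constantly many halfspaces, [DKS18] obtain error $O(\epsilon^{1/11})$ in polynomial time, against an adaptive adversary. Under label noise, [DIKZ25] obtain $\tilde O(\epsilon)$ for intersections and $O(\epsilon)$ for multiclass linear classifiers, in time $\mathrm{poly}(d)\,2^{\mathrm{poly}(1/\epsilon)}$.

**Lower Bounds.** We use the hidden-direction method of [DKS17]. It was applied conditionally on the label in [DKS19], and combined with duality for nonnegative polynomials in [DKPPS21]. Recent bounds for the linear link in other settings include [ABCS26, DGKPX26].

## 2 Preliminaries

**Notation.** We write $\gamma$ for the standard Gaussian measure, $x_V$ for the projection of $x$ to $V$, and $\alpha=1-\epsilon$. Constants, including those in $\lesssim$, depend only on $m$ and $k$ unless we say otherwise. We assume $d\ge2m$, padding with Gaussian coordinates if needed. We count real arithmetic operations and allow exact eigendecompositions. A statistical query of tolerance $\tau$ is a function $f$ into $[-1,1]$, answered by any number within $\tau$ of $\mathbf E_Pf$.

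### 2.1 Polynomials and Robust Means

For a Euclidean space $E$, let $\mathcal H(E)\subset L^2(\gamma)$ be the space of mean-zero polynomials of degree at most $k$. Define $H(x)\in\mathcal H(E)$ by $\langle H(x),f\rangle=f(x)$. In coordinates, $H(x)$ is the vector of Hermite polynomials. For $W\subseteq E$, the orthogonal projection $\Pi_W$ onto $\mathcal H(W)$ is conditional expectation given $x_W$.

**Fact 2.1.** *Let $f$ have degree at most $k$, and let $\dim W\le m$.*

1. *For $q\ge2$, $\|f\|_q\le(q-1)^{k/2}\|f\|_2$. Consequently $\|f\|_2\lesssim\|f\|_1$.*
2. *$\|\Pi_WH(x)\|\lesssim(1+\|x_W\|)^k$, and $\mathbf E[f^2\mid x_W]\lesssim(1+\|x_W\|)^{2k}\|f\|_2^2$.*

The first part is Gaussian hypercontractivity. For the second, expand in the Hermite basis of $W$ and apply Cauchy–Schwarz. In particular, each $p\in\mathcal P_k$ satisfies $\|p-1\|\lesssim1$ and $p(z)\lesssim(1+\|z\|)^k$.

**Lemma 2.2 (From a Polynomial to a Direction).** *Given a nonzero $f\in\mathcal H(E)$, one can efficiently sample a unit vector $v\in E$ such that, for every subspace $W$,*
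$$\mathbf E\|v_W\|^2\ge\|\Pi_Wf\|^2/(k\|f\|^2).$$

*Proof.* Sample an eigenvector of $\mathbf E_\gamma[\nabla f\nabla f^\top]$ with probability proportional to its eigenvalue. This matrix has trace at most $k\|f\|^2$. By the Jensen and Poincaré inequalities, its trace on $W$ is at least $\mathbf E\|\nabla\Pi_Wf\|^2\ge\|\Pi_Wf\|^2$. ∎

**Fact 2.3 (Robust Mean Estimation; see [DKP20]).** *Let $\eta$ be below an absolute constant. Suppose a distribution on $\mathbb R^n$ is within total variation distance $\eta$ of one with mean $a$ and unknown covariance $\Sigma$. Given $\eta$, in $\mathrm{poly}(n/\eta)$ time and samples one can find $b$ with $\|b-a\|=O(\sqrt{\eta\|\Sigma\|_{\rm op}})$, with probability $0.9$.*

### 2.2 Residual Directions and Cells

Fix a resolution $\rho\in(0,1/2)$ and a subspace $V$ with $\dim V\le m$. Let $(\lambda_i,r_i)$ be the eigenpairs of $R(V)$ with $\lambda_i>0$. The vectors $w_i=\lambda_i^{-1/2}\mathrm{Proj}_{V^\perp}U^\top r_i$ are orthonormal, and
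$$Ux=Ux_V+\sum_i\sqrt{\lambda_i}\,\langle w_i,x\rangle\,r_i. \tag{1}$$
Let $W_0$ be the span of all the $w_i$. Let $W=W(V)$ be the span of those with $\lambda_i\ge\rho^2$.

By (1), we may compute $\Gamma_k(R(V))$ and $\mathrm{Risk}(R(V))$ with $x_V$ in place of $s$ and $x_{W_0}$ in place of $z$. Coordinates that do not affect $y$ can be averaged out.

Fix an orthonormal basis of $V$. On each axis, cover $[-\rho^{-1/2},\rho^{-1/2}]$ by consecutive intervals of length $\rho$, and add the two remaining half-lines. Products of these sets are *boxes*. A *cell* is a pair consisting of a box and a label. There are $N\le L\rho^{-O(m)}$ cells, and $1_c$ denotes the indicator that $(x_V,y)$ lies in cell $c$.

From now on, $H=H(x_{V^\perp})$, $\Pi=\Pi_W$ and $a_c=\mathbf E_D[1_cH]$.

**Lemma 2.4 (Discretization).** *Let $\tilde D$ have Gaussian $x$, with $y$ drawn from $\mathbf E[K(Ux)\mid\mathrm{box},x_W]$. Then:*

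1. *$d_{\rm TV}(D,\tilde D)\lesssim A\rho$.*
2. *Some predictor that is constant on boxes has risk at most $\mathrm{Risk}(R(V))+O(A\rho)$.*
3. *There are $p_c\in\mathcal P_k$, depending only on $x_W$, with $\sum_c\mathbf E_D[1_cp_c]\ge\Gamma_k(R(V))-O(\sqrt{A\rho})$.*
4. *$\sum_c\|a_c-\Pi a_c\|\lesssim\sqrt{A\rho}$.*

The proof is in Appendix A.

## 3 From Correlated Directions to a Subspace

Suppose that some subspaces are designated as *targets*. The algorithm need not be able to recognize them. A *$\delta$-finder* is a randomized procedure that takes $V$ with $\dim V\le m$ and returns a unit vector $v\perp V$. It must satisfy $\mathbf E\|v_{W(V)}\|^2\ge\delta$ whenever $V$ is not a target.

**Lemma 3.1 (Search).** *With $\rho^{-O(\delta^{-1}\log(2/\delta))}$ calls to a $\delta$-finder, one can produce a list of as many subspaces that contains a target with probability $0.99$.*

> **Algorithm 1: One Run of the Search**
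>
> Set $\hat U=0\in\mathbb R^{m\times d}$, $G=I_m$, $\eta=1/(16m)$ and $\eta'=\sqrt\delta/(4m)$.
>
> Repeat $T=\lfloor128m^3\delta^{-1}\log(e/\rho)\rfloor+1$ times:
>
> Add the row space $V$ of $\hat U$ to the list. Draw $i,j\in[m]$ and a sign uniformly, and make one of the following moves, chosen uniformly.
>
> - (a) Set $G\leftarrow(I\pm\eta e_ie_j^\top)G$.
> - (b) Let $v$ be the $j$th basis vector of $V$, if there is one. Set $\hat U\leftarrow\hat U\pm\eta'G^{-1}e_iv^\top$.
> - (c) Make the same update, with $v$ returned by the finder on $V$.

*Proof.* Put $E=U-\hat U$ and $Z=G(EE^\top+\rho^2I)G^\top$. We use the potential
$$\Phi=\log|\det G|-\tfrac12\operatorname{tr}Z.$$
Initially $\Phi\ge-m$. At all times, $\Phi\le\log|\det G|-\rho^2\|G\|_F^2/2\le m\log(1/\rho)$.

We claim that if $V$ is not a target, then $\Phi$ increases by at least $\delta/(128m^2)$ with probability at least $\delta/(12m^2)$. Let $\kappa=\max_{ij}|Z_{ij}-I_{ij}|$.

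*Case 1: $\kappa\ge4\eta$.* Move (a) changes $\Phi$ by
$$\log(1\pm\eta I_{ij})\mp\eta Z_{ij}-\eta^2Z_{jj}/2.$$
For the best indices and sign, this is at least $\eta\kappa-\eta^2-\eta^2(1+\kappa)/2\ge2\eta^2$.

*Case 2: $|(GEv)_i|\ge\eta'$ for some $i$ and some basis vector $v$ of $V$.* Moves (b) and (c) change $\Phi$ by $\pm\eta'(GEv)_i-\eta'^2/2$. The right move of type (b) therefore gains at least $\eta'^2/2$.

*Case 3: neither holds.* Then $Z\succeq\frac34I$ and $\|GE\,\mathrm{Proj}_V\|_F^2\le1/16$. Since $E$ and $U$ agree on $V^\perp$,
$$G(R(V)+\rho^2I)G^\top=Z-GE\,\mathrm{Proj}_VE^\top G^\top\succeq I/2.$$
Equivalently, $G^\top G\succeq\frac12(R(V)+\rho^2I)^{-1}$. For $v\perp V$, (1) now gives
$$\|GEv\|^2\ge\frac12\sum_i\frac{\lambda_i}{\lambda_i+\rho^2}\langle w_i,v\rangle^2\ge\frac14\|v_W\|^2.$$
With probability at least $\delta/2$, the finder returns $v$ with $\|v_W\|^2\ge\delta/2$. Some coordinate of $GEv$ then has magnitude at least $\sqrt{\delta/(8m)}\ge\eta'$. The right move of type (c) gains at least $\eta'^2/2$.

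This proves the claim. The range of $\Phi$ does not allow $T$ consecutive gains, so one run visits a target with probability at least $(\delta/12m^2)^T$. Perform $\lceil5(12m^2/\delta)^T\rceil$ independent runs. ∎

## 4 An Algorithm for Every Link

In this section, $V$ is a target if $R(V)$ is a $(k,\epsilon')$-trap. Any other $V$ satisfies
$$\alpha\,\Gamma_k(R(V))-1\ge\frac{\epsilon'-\epsilon}{1-\epsilon'}\ge\mu. \tag{2}$$
For a small constant $c_0$ and a large constant $C$, set
$$\rho=c_0\mu^2/A,\qquad\zeta=c_0\mu^4,\qquad\Lambda=C\log^k(1/\zeta).$$

### 4.1 Deterministic Conditions

Draw $n$ fresh samples, and write $\hat{\mathbf E}$ for their average. Split it as $\hat{\mathbf E}_{\rm in}+\hat{\mathbf E}_{\rm out}$, where the sums over inliers and outliers are both divided by $n$.

Let $\mathcal G$ consist of the functions $g=\sum_c1_cf_c$ with $f_c\in\mathcal H(V^\perp)$ and $\|f_c\|\le1$. Put $\tau_g=g^2\,1(|g|>\Lambda)$.

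**Lemma 4.1.** *For $n=(d^kN/\zeta)^{O(1)}$, the following hold with probability $0.9$.*

1. *$\hat{\mathbf E}_{\rm out}1\le\epsilon+\zeta$, and $|\hat{\mathbf E}_{\rm in}f^2-\alpha|\le\zeta$ for every unit $f\in\mathcal H(V^\perp)$.*
2. *Every $g\in\mathcal G$ has $|\hat{\mathbf E}_{\rm in}g-\alpha\mathbf E_Dg|\le\zeta$, $\ \hat{\mathbf E}_{\rm in}g^4\lesssim1$ and $\hat{\mathbf E}_{\rm in}\tau_g\le\zeta^2$.*

*Proof.* Under $D$, condition on $(x_V,x_{W_0},y)$. Then $g$ is a polynomial in the remaining Gaussian coordinates, with norm $O((1+\|x_{W_0}\|)^k)$. Fact 2.1 gives $\|g\|_{L^q(D)}\lesssim q^k$. Hence $\mathbf E_Dg^4\lesssim1$ and $\Pr_D[|g|>\Lambda]\le\zeta^5$.

We transfer these bounds to the sample one cell at a time, with accuracy $\zeta^5/N$. For the moments, apply Chebyshev's inequality to the entries of $1_cH^{\otimes j}$ for $j\le4$. For the tail probabilities, apply the VC inequality to the sets $\{|f|>\Lambda\}$, which have VC dimension $O(\dim\mathcal H)$. Finally, Cauchy–Schwarz gives $\hat{\mathbf E}_{\rm in}\tau_g\lesssim\zeta^{5/2}$. ∎

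### 4.2 The Finder

> **Algorithm 2: Finder for an Arbitrary Link**
>
> 1. Give each sample weight $\omega=1$.
> 2. Compute $b_c=\hat{\mathbf E}[\omega1_cH]$ for every cell. Let $g_1=\sum_c1_c\,b_c/\|b_c\|\in\mathcal G$, with $0/0=0$. Let $g_0$ be a top unit eigenvector of $\hat{\mathbf E}[\omega HH^\top]$.
> 3. If $\hat{\mathbf E}[\omega\tau_g]>\zeta$ for some $g\in\{g_0,g_1\}$, multiply $\omega$ by $1-\tau_g/\tau_{\max}$ and return to Step 2. Here $\tau_{\max}$ is the largest score of a sample with positive weight.
> 4. Draw a cell with probability proportional to $\|b_c\|$, and apply Lemma 2.2 to $b_c$. If every $b_c$ vanishes, return any unit vector in $V^\perp$.

**Lemma 4.2.** *Algorithm 2 is a $\delta$-finder for some $\delta\gtrsim Q^{-2}$.*

*Proof.* Assume (2) and the conclusions of Lemma 4.1.

Each filtering step sets a new weight to zero, so there are at most $n$ steps. A step removes total weight more than $\zeta/\tau_{\max}$, and inlier weight at most $\zeta^2/\tau_{\max}$. Hence $\hat{\mathbf E}_{\rm in}[1-\omega]\le\zeta$ at the end. By Cauchy–Schwarz, the weights change $\hat{\mathbf E}_{\rm in}g$ and $\hat{\mathbf E}_{\rm in}g^2$ by $O(\sqrt\zeta)$ for every $g\in\mathcal G$.

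Write $b_c=b_c^{\rm in}+b_c^{\rm out}$. Taking a supremum over $\mathcal G$ gives
$$\sum_c\|b_c^{\rm in}-\alpha a_c\|\lesssim\sqrt\zeta. \tag{3}$$

*The outliers cannot cancel the signal.* Take $p_c$ from Lemma 2.4. Since $p_c-1\ge-1$ everywhere,
$$\sum_c\langle b_c^{\rm out},p_c-1\rangle\ge-\epsilon-\zeta.$$
Together with (2) and (3), this yields
$$\sum_c\langle b_c,p_c-1\rangle\ge\alpha\big(\Gamma_k(R(V))-1\big)-\epsilon-O(\sqrt{A\rho}+\sqrt\zeta)\ge\mu/2.$$
Each $p_c-1$ lies in $\mathcal H(W)$ and has bounded norm. Therefore
$$\sum_c\|\Pi b_c\|\gtrsim\mu. \tag{4}$$

*The outliers cannot bury the signal.* By the stopping rule for $g_0$, the top eigenvalue in Step 2 is at most $\alpha+(\epsilon+\zeta)\Lambda^2+2\zeta$. In every direction, the inliers contribute at least $\alpha-O(\sqrt\zeta)$. So every unit $f$ has
$$\hat{\mathbf E}_{\rm out}[\omega f^2]\le(\epsilon+\zeta)\Lambda^2+O(\sqrt\zeta).$$
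Cauchy–Schwarz then gives $\hat{\mathbf E}_{\rm out}[\omega|f|]\lesssim\epsilon\Lambda+\mu$. Summing over an orthonormal basis of $\mathcal H(W)$, which has bounded dimension, we get
$$\sum_c\|\Pi b_c^{\rm out}\|\lesssim\epsilon\Lambda+\mu. \tag{5}$$

The stopping rule for $g_1$ gives
$$\sum_c\|b_c\|=\hat{\mathbf E}[\omega g_1]\le\sum_c\|b_c^{\rm in}\|+(\epsilon+\zeta)\Lambda+\zeta.$$
By (3) and Lemma 2.4(4), $\sum_c\|b_c^{\rm in}\|\le\sum_c\|\Pi b_c^{\rm in}\|+O(\mu)$. With (5), it follows that
$$\sum_c\|b_c\|\le\sum_c\|\Pi b_c\|+O(\epsilon\Lambda+\mu). \tag{6}$$

By (4) and (6), the cell drawn in Step 4 satisfies
$$\mathbf E\frac{\|\Pi b_c\|}{\|b_c\|}\gtrsim\frac{\mu}{\mu+\epsilon\Lambda}\gtrsim\frac1Q.$$
Jensen's inequality and Lemma 2.2 finish the proof. ∎

### 4.3 Proof of Theorem 1.4

Lemmas 3.1 and 4.2 give the list and the running time.

Using fresh samples, estimate the $P$-mass of every cell of every listed subspace to within $\mu/(8N)$. Among predictors that are constant on the boxes of some listed subspace, return the one, $h$, with the least estimated loss.

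If the list contains a target, Lemma 2.4(2) provides a competitor with risk at most $\mathrm{Risk}_k^*(\epsilon')+\mu/2$. The outliers add between $0$ and $\epsilon$ to the loss of any predictor. Hence
$$\alpha\,\mathbf E_D\ell(h(x),y)\le\alpha\big(\mathrm{Risk}_k^*(\epsilon')+\mu/2\big)+\epsilon+\mu/4.$$
Divide by $\alpha$. ∎

## 5 A Matching Lower Bound

Fix a $(k,\epsilon)$-trap $R$, and put $\Gamma=\Gamma_k(R)$. In this section, constants may depend on everything except $d$.

In Definition 1.3, let $\nu$ be the law of $c=(y,s)$, and let $\varphi_c$ be the density of $z$ given $c$ with respect to $\gamma$. Since $K_y^2\le K_y$,
$$\mathbf E_\nu\mathbf E_\gamma\varphi_c^2\le L<\infty. \tag{7}$$
The construction uses the finiteness of $\mathcal Y$ only through (7).

### 5.1 Outliers That Cancel the Signal

**Lemma 5.1.** *The law of $(c,z)$ has an $\epsilon$-contamination $\nu'(dc)\,\psi_c(z)\,\gamma(dz)$ in which each $\psi_c\gamma$ matches the moments of $\gamma$ through degree $k$, and $\mathbf E_{\nu'}\mathbf E_\gamma\psi_c^2<\infty$.*

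*Proof.* Let $\mathcal C$ be the cone of nonnegative polynomials of degree at most $k$. Let $\mathcal L$ be the set of linear functionals $\lambda$ such that
$$(1/\Gamma-\alpha)\,\mathbf E_\gamma p\le\lambda(p)\le\mathbf E_\gamma p\qquad\text{for all }p\in\mathcal C.$$
Since $k$ is even, $\mathcal C$ spans all polynomials of degree at most $k$, so $\mathcal L$ is compact. Since $\alpha\Gamma<1$, it lies in the interior of the dual cone $\mathcal C^*$.

The functionals $p\mapsto\mathbf E_\gamma[hp]$, with $h$ bounded and nonnegative, form a convex cone whose dual is $\mathcal C$. This cone therefore contains the interior of $\mathcal C^*$. Cover $\mathcal L$ by finitely many simplices with vertices in it. Barycentric coordinates then assign to each $\lambda\in\mathcal L$, measurably, a representing function $0\le h_\lambda\le C_1$.

Let $g(c)=\sup_{p\in\mathcal P_k}\mathbf E_\gamma[\varphi_cp]$, so that $g\ge1$ and $\mathbf E_\nu g=\Gamma$. The functional
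$$p\mapsto\frac1\Gamma\mathbf E_\gamma p-\frac{\alpha}{g(c)}\mathbf E_\gamma[\varphi_cp]$$
belongs to $\mathcal L$. Let $h_c$ represent it, and take the outlier measure to be $g(c)h_c(z)\,\nu(dc)\gamma(dz)$. Its total mass is $\mathbf E_\nu[g/\Gamma-\alpha]=\epsilon$.

The resulting mixture has
$$\nu'=(g/\Gamma)\,\nu,\qquad\psi_c=\Gamma\big(\alpha\varphi_c/g(c)+h_c\big).$$
The moments match by construction. By (7), $\mathbf E_{\nu'}\mathbf E_\gamma\psi_c^2\le2\Gamma L+2\Gamma^2C_1^2$. ∎

### 5.2 Proof of Theorem 1.5

Write $x=(s,x')\in\mathbb R^m\times\mathbb R^{d-m}$. Let $O$ be a uniformly random $m\times(d-m)$ matrix with orthonormal rows, and set
$$U=\big[(I-R)^{1/2},\ R^{1/2}O\big].$$
Define $P_0=\nu'\otimes\gamma$, and let $P_O$ have density $\psi_c(Ox')$ with respect to $P_0$. By Lemma 5.1, $P_O$ is an $\epsilon$-contamination of the model with this $U$.

Put $\chi_O=\psi_c(Ox')-1$. Its Hermite expansion starts in degree $k+1$. In degree $j$, functions of $Ox'$ and $O'x'$ are correlated through $(OO'^\top)^{\otimes j}$. Hence, in $L^2(P_0)$,
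$$|\langle\chi_O,\chi_{O'}\rangle|\le C\|OO'^\top\|_{\rm op}^{k+1}.$$
For independent $O$ and $O'$, concentration on the sphere gives $\Pr[\|OO'^\top\|_{\rm op}>d^{-1/4}]\le e^{-\Omega(\sqrt d)}$.

Fix a query $f$, and let $\tau=d^{-k/8}$. Suppose the event $\langle f,\chi_O\rangle>\tau$ has probability $\pi>0$. Averaging $\chi_O$ over this event and applying Cauchy–Schwarz,
$$\tau^2\le\big\|\mathbf E[\chi_O\mid\text{event}]\big\|^2\le Cd^{-(k+1)/4}+Ce^{-\Omega(\sqrt d)}/\pi^2.$$
For large $d$ the first term is at most $\tau^2/2$, so $\pi\le e^{-\Omega(\sqrt d)}$. The same holds for $-f$.

Let the oracle answer $\mathbf E_{P_0}f$ whenever that is valid. By a union bound, with probability $1-o(1)$ the algorithm behaves exactly as it does on $P_0$. Its output on $P_0$ is independent of $O$.

With probability $1-o(1)$, every subspace $V$ in that output has $\|[0,O]\,\mathrm{Proj}_V\|_{\rm op}\le d^{-1/4}$. Then $U\,\mathrm{Proj}_VU^\top\preceq I-R+o(1)I$, which is the first claim.

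For the second claim, repeat the correlation argument with $\varphi_c$ and $\nu$ in place of $\psi_c$ and $\nu'$. Use the query $\ell(h(x),y)$ and threshold $\xi$; the Hermite expansion now starts in degree one. With probability $1-o(1)$, the risk of $h$ is within $\xi$ of its loss under $\nu\otimes\gamma$. Under that law $x'$ is independent of $(y,s)$, so the loss is at least $\mathrm{Risk}(R)$.

Finally, fix $O$ by averaging. ∎

### 5.3 Proof of Corollary 1.6

Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials, and put $\kappa_j(a,z)=\sum_{i\le j}h_i(a)h_i(z)$. Nonnegative univariate polynomials are sums of squares. So the maximum of $p(a)$ over $\mathcal P_{2j}$ is $\kappa_j(a,a)$, attained by
$$p_a(z)=\kappa_j(a,z)^2/\kappa_j(a,a).$$
It follows that $\Gamma_{2j}(R)\le\mathbf E\,\kappa_j(z,z)=j+1$.

If $j+1<1/\alpha$, then $R=1$ is a trap. For the unrounded labels, the left side of (7) equals $1+\sigma^{-2}$. The proof of Theorem 1.5(1) therefore gives the lower bound.

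For the algorithm, let $j=\lceil1/\alpha\rceil$ and $1-\epsilon'=1/(j+\frac12)$. Round $y$ to the nearest multiple $\bar y$ of $\sigma$ in $[-1/\sigma,1/\sigma]$. This gives $L=O(\sigma^{-2})$ and $A=1/\sigma$.

The estimate $\hat z=(\bar y-\sqrt{1-R}\,s)/\sqrt R$ satisfies $\hat z-z\to0$ in probability as $\sigma/\sqrt R\to0$. By Fatou's lemma, there is $C_\alpha$ such that $\sqrt R\ge C_\alpha\sigma$ implies
$$\Gamma_{2j}(R)\ge\mathbf E\,p_{\hat z}(z)\ge j+\tfrac12.$$
So every $(2j,\epsilon')$-trap has $\sqrt R<C_\alpha\sigma$. Apply Theorem 1.4, and list both unit vectors of each line that it returns, together with the zero vector. ∎

## 6 Functions of Halfspaces: Optimal Error in Polynomial Time

The model of Theorem 1.7 has $m$ hidden directions and variation $O(m)$. A *region* of an arrangement of hyperplanes is one of the convex sets into which they cut the space.

**Lemma 6.1.** *For each $m$ there are an even $k$ and $c_1>0$ with the following property. Let $S\subset\mathbb R^n$, $1\le n\le m$, be a union of regions of an arrangement of at most $m$ hyperplanes. If $0<\gamma(S)\le3/4$, then $\|\mathbf E_\gamma[H\mid S]\|\ge c_1$.*

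*Proof.* Otherwise, for some $n$ there are such sets $S_i$ for which every moment of $\gamma(\cdot\mid S_i)$ converges to the Gaussian moment. These measures then converge weakly to $\gamma$.

Choose $nm+1$ balls around points in general position, so small that no hyperplane meets more than $n$ of them. Each arrangement misses one of these balls. Along a subsequence, it is the same ball $b$. Then $\gamma(b\mid S_i)$ is either $0$ or at least $\frac43\gamma(b)$, which contradicts weak convergence. ∎

Fix this $k$. Let $J=2^m$, $\eta_0=1/J$ and $\eta_{i+1}=c_2\eta_i^2$, for a small constant $c_2$. Put $\eta=\eta_{J+1}$ and $C_0=20J/\eta$. Take $\rho$ to be a small constant multiple of $\epsilon$. We call $V$ a target if some predictor that is constant on its boxes has error at most $C_0\epsilon$ under $P$.

> **Algorithm 3: Finder for Functions of Halfspaces**
>
> 1. Estimate the $P$-mass of each cell to within $\epsilon/(4N)$. In each box, discard the cell with the largest estimate.
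> 2. Draw one of the remaining cells with probability proportional to its estimate. Draw $i\in\{0,\dots,J\}$ uniformly.
> 3. Draw $\mathrm{poly}(d^kN/\epsilon)$ samples and keep those in the chosen cell. Apply Fact 2.3 to their values of $H$, with contamination parameter $(J+1)\eta_{i+1}$.
> 4. Apply Lemma 2.2 to the result $b$. If any step is undefined, return any unit vector in $V^\perp$.

**Lemma 6.2.** *Algorithm 3 is a $\delta$-finder for a constant $\delta=\delta(m)>0$.*

*Proof.* Suppose $V$ is not a target.

*A deterministic model in each box.* In each box, freeze all coordinates other than $x_W$. Choose their values so that the expected $\ell_1$ distance between $K(Ux)$ and $\mathbf E[K(Ux)\mid\mathrm{box},x_W]$ is at most its average over the box.

This defines a model $\hat D$ with Gaussian covariates. Within each box, its label is a function of at most $m$ halfspaces in $x_W$. By Lemma 2.4, $d_{\rm TV}(D,\hat D)\le2d_{\rm TV}(D,\tilde D)\le\epsilon$. So the measure $|P-\hat D|$ has total mass at most $4\epsilon$.

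*The chosen cell is nearly clean.* Call a cell $c$ *good* if $P(c)\ge\epsilon/N$ and $|P-\hat D|$ gives its whole box mass at most $\eta P(c)$. The other cells have total $P$-mass at most $\epsilon+4J\epsilon/\eta$. The cells that survive Step 1 have total mass more than $C_0\epsilon$. So Step 2 draws a good cell with probability at least $1/2$.

For this cell, $d_{\rm TV}(P(\cdot\mid c),\hat D(\cdot\mid c))\le\eta$. Under $\hat D(\cdot\mid c)$, the vector $x_W$ is a Gaussian conditioned on a union $S$ of at most $J$ regions. The rest of $x_{V^\perp}$ is an independent Gaussian.

The discarded cell of the same box has $P$-mass at least $P(c)/2$, and hence $\hat D$-mass at least $(\frac12-\eta)P(c)$. Also $\hat D(c)$ lies between $(1-\eta)P(c)$ and $(1+\eta)P(c)$. Therefore $0<\gamma(S)\le3/4$.

*The signal exceeds the estimation error.* Weight the regions of $S$ by their probabilities under $\gamma(\cdot\mid S)$. One of the $J+1$ intervals $[\eta_{i+1},\eta_i)$ contains none of these weights. Assume that Step 2 draws its index.

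Let $S'$ be the union of the regions of weight at least $\eta_i$. It is nonempty, and the omitted regions have total weight at most $J\eta_{i+1}$. We may therefore apply Fact 2.3 with the Gaussian conditioned on $x_W\in S'$ as the clean distribution. Let $a\in\mathcal H(W)$ be the mean of $H$ under it.

Let $r$ be one plus the largest norm of the conditional mean of a region of $S'$. A Gaussian conditioned on a convex set has central moments of linear forms no larger than those of the Gaussian [BL76]. So $\mathbf E[(1+\|x_W\|)^{2k}\mid S']\lesssim r^{2k}$. By Fact 2.1, the covariance of $H$ has operator norm $O(r^{2k})$.

On the other hand, $\|x_W\|^k$ is a polynomial of degree $k$ with bounded norm. By Jensen's inequality,
$$\eta_i(r-1)^k\le\mathbf E[\|x_W\|^k\mid S']\lesssim1+\|a\|.$$
Lemma 6.1 gives $\|a\|\ge c_1$, so $\|a\|\gtrsim\eta_ir^k$. With constant probability, Fact 2.3 yields
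$$\|b-a\|\lesssim\sqrt{\eta_{i+1}}\,r^k=\sqrt{c_2}\,\eta_ir^k.$$
The implied constants do not depend on $c_2$. For small $c_2$ we thus have $\|b-a\|\le\|a\|/2$, and so $\|\Pi b\|\ge\|b\|/3$. Lemma 2.2 completes the proof. ∎

*Proof of Theorem 1.7.* By Lemmas 3.1 and 6.2, in time $(d/\epsilon)^{O_m(1)}$ we obtain a list that contains a target. Select a predictor as in Section 4.3, with $\epsilon$ in place of $\mu$. Its error is at most $(C_0+1)\epsilon$ under $P$, and hence at most $(C_0+2)\epsilon$ under $D$. ∎

## 7 Discussion

Our algorithms do not retain the almost-linear running time that [DKPP23] achieve for the linear link, and we determine the exponent of $d$ only up to a constant factor. Theorem 1.4 is quasi-polynomial in $1/\epsilon$ when $\epsilon'$ is a constant multiple of $\epsilon$. It would be interesting to make it polynomial in that range. The constants in Theorem 1.7 come partly from a compactness argument, and their best dependence on $m$ is open.

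## Appendix A Proof of Lemma 2.4

**Part 1.** By taking $L^1$ limits, we may assume that $K$ is smooth. The unbounded boxes have total mass at most $m\rho$, by Chebyshev's inequality.

On each side of a bounded box, the Gaussian density varies by at most a constant factor. Under the restricted measure, therefore, $\mathbf E|f-\mathbf Ef|\lesssim\rho\,\mathbf E|f'|$.

Along a direction $w_i$ with $\lambda_i<\rho^2$, (1) bounds the derivative of $K_y(Ux)$ by $\rho\|(\nabla K_y)(Ux)\|$. In these directions we use the Gaussian inequality $\mathbf E|f-\mathbf Ef|\lesssim\mathbf E|f'|$. Directions orthogonal to $V+W_0$ do not affect $K(Ux)$.

Now average out these coordinates one at a time. There are at most $2m$ of them, and each averaging is an $L^1$ contraction. Summing over $y$ gives $d_{\rm TV}(D,\tilde D)\lesssim A\rho$.

**Part 2.** Under $\tilde D$, the law of $y$ given $x_V$ depends only on the box. So some optimal predictor from $x_V$ under $\tilde D$ is constant on boxes. Apply Part 1 to this predictor and to the optimal one under $D$.

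For the remaining parts, Part 1 and Cauchy–Schwarz give
$$\int(1+\|x_{W_0}\|)^k\,d|D-\tilde D|\lesssim\sqrt{A\rho}. \tag{8}$$
Note also that $(\mathrm{box},x_W,y)$ has the same law under $D$ and $\tilde D$.

**Part 3.** Choose $p_{y,x_V}\in\mathcal P_k$ measurably, so that $\mathbf E_D\,p_{y,x_V}(x_{W_0})\ge\Gamma_k(R(V))-\rho$. By Fact 2.1 and (8), passing to $\tilde D$ costs $O(\sqrt{A\rho})$.

Under $\tilde D$, given the box, both $x_V$ and the component of $x_{W_0}$ orthogonal to $W$ are jointly independent of $(x_W,y)$. Averaging over them yields a polynomial $p_c(x_W)\in\mathcal P_k$ for each cell, with the same overall expectation. That expectation is the same under $D$.

**Part 4.** Conditioning on the relevant coordinates gives
$$a_c=\mathbf E_D[1_c\Pi_{W_0}H],\qquad\Pi a_c=\mathbf E_{\tilde D}[1_c\Pi H]=\mathbf E_{\tilde D}[1_c\Pi_{W_0}H].$$
Subtract, sum the norms over the cells, and apply Fact 2.1 and (8). ∎
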